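# Beyond Weak Log-Concavity: Exact Convergence Exponents for Score-Based Generative Models in $\mathcal W_2$-distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models (SGMs) converge in $\mathcal W_2$ when the data potential is weakly convex and has a one-sided Lipschitz gradient. The known constants grow exponentially with the non-convexity parameter $M$. We determine the best exponents in a bound that does not depend on $M$. We keep the one-sided Lipschitz constant $L$, replace weak convexity by a Gaussian tail $e^{-\alpha|x|^2/2}$, and set $\kappa=L/\alpha$. For step size $h$, horizon $T$ and score error $\varepsilon$, the worst-case error of the Euler–Maruyama sampler has order
$$(h+e^{-2T})^{a_*}+\varepsilon^{b_*},$$
up to arbitrarily small losses in the exponents and a factor $\sqrt T$. The exponent $b_*$ equals $1$ for $\kappa\le2$ and $\kappa^2/(\kappa^2+(\kappa-2)^2)$ beyond. The exponent $a_*$ equals $1$ for $\kappa\le4+2\sqrt2$ and $\kappa^2/(2(\kappa-2)^2)$ beyond. In particular, first-order convergence fails for some smooth sub-Gaussian target even with exact scores. The same exponents govern early stopping for data with Gaussian concentration, where our bound is polynomial in the dimension.

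## 1. Introduction

Diffusion samplers are used mainly on multimodal data, whereas their first sharp Wasserstein guarantees required log-concavity. Recent work has relaxed this requirement. We study the point at which relaxing it further changes the rate of convergence.

**SGMs.** An SGM approximates the time reversal of a noising process. It starts from a Gaussian, uses an estimated score, and takes discrete steps. Gentiloni-Silveri and Ocello (2025) bound the three resulting errors by
$$\mathcal W_2\le C(\alpha,M,L)\Big(e^{-T}\mathcal W_2(\pi,\mathcal N(0,I))+\varepsilon T+\sqrt h\,(\sqrt d+\sqrt{m_2})\,T\Big).\tag{1}$$
Here $\pi=e^{-U}$ is the data law, $m_2$ is its second moment, $\nabla U$ is $L$-one-sided Lipschitz, and $U$ is $(\alpha,M)$-weakly convex. They ask whether the constant can be made polynomial. They also suggest that their analysis extends from finite Gaussian mixtures to Gaussian convolutions and early stopping. Both points depend on how the error behaves as $M\to\infty$.

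**Related literature.** The *first line of work* improves the order in $h$. First-order bounds are due to Arsenyan et al. (2025), Beyler and Bach (2025), Stéphanovitch (2026) and Koike (2026). Zhang et al. (2026) obtain one under the assumptions of (1). These results rely on global bounds for the Jacobian of the score, or on log-concavity. Koike observes that the usual Jacobian bounds imply Talagrand's inequality $T_2$. He asks whether the optimal rate can hold without $T_2$, and proves that it does for log-concave data. The lower bounds of Gao et al. (2025) and Koike (2026) use Gaussian targets and have order one. Under tail assumptions alone, one can convert total variation into $\mathcal W_2$, at the cost of a square root (Lee et al., 2023).

The *second line of work* concerns a $K$-sub-Gaussian law convolved with $\mathcal N(0,\sigma^2I)$. Wang and Wang (2016) prove a log-Sobolev inequality for $K<\sigma$. Block et al. (2022) show that $T_2$ can fail for $K>\sigma$, and find the exponent of the smoothed empirical $\mathcal W_2$-distance in dimension one. Theirs is the closest work to ours. We take from it the idea of a rare, distant Gaussian component, and their exponent is $b_*/2$. They do not study samplers or discretization.

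**Contributions.** We give matching upper and lower exponents for all three sampling errors, without any convexity assumption. There are two distinct thresholds. For $2<\kappa\le4+2\sqrt2$, the discretization exponent is still one although $T_2$ can fail. Past the second threshold it decreases continuously to $1/2$. To our knowledge, this loss of order was not known.

For (1), this has three consequences:

- The rates $\sqrt h$ and $e^{-T}$ survive the removal of $M$, and they are the best rates valid for every $\kappa$.
- The term $\varepsilon T$ does not survive. For one fixed Gaussian convolution, (1) fails with every finite constant.
- The constant in (1) must be exponential in $M$.

Section 2 defines the sampler and Section 3 states the results. Section 4 presents the examples, Section 5 treats early stopping, and Section 6 outlines the argument. Complete proofs are in the appendix.

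## 2. Score Generative Models

Let $\varphi$ be the standard Gaussian density and $\Phi$ the one-dimensional Gaussian distribution function. We write $\|\cdot\|_q$ for the $L^q$-norm and identify laws with their densities.

For independent $Y\sim\pi$ and $\xi\sim\varphi$, let $p_\tau$ be the law of $e^{-\tau}Y+\sqrt{1-e^{-2\tau}}\,\xi$. The modified score is $s_\tau=\nabla\log(p_\tau/\varphi)$. The reversed Ornstein–Uhlenbeck (OU) process
$$d\bar X_t=\big(-\bar X_t+2s_{T-t}(\bar X_t)\big)dt+\sqrt2\,dB_t,\qquad \bar X_0\sim p_T,\tag{2}$$
has marginals $p_{T-t}$ (Haussmann and Pardoux, 1986).

Let $T=Nh$, $t_k=kh$ and $\tau_k=T-t_k$. Given measurable estimates $\hat s_k$, the sampler in (1) is
$$X^\star_{k+1}=(1-h)X^\star_k+2h\,\hat s_k(X^\star_k)+\sqrt{2h}\,Z_{k+1},\qquad X^\star_0=Z_0,$$
with independent standard Gaussian $Z_k$. We write $X^\infty_k$ for this chain when $\hat s_k=s_{\tau_k}$, and set
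$$\eta=h+e^{-2T},\qquad \mathsf d=d+m_2 .$$

## 3. Convergence exponents for OU-based SGMs

We use either of two assumptions on the data.

**A1.** We have $\pi=e^{-U}$ with $U\in C^1(\mathbb R^d)$, and for all $x,y$,
$$(\nabla U(x)-\nabla U(y))\cdot(x-y)\le L|x-y|^2,\qquad \pi(x)\le Ae^{-\alpha|x|^2/2}.$$
In this case $\kappa=L/\alpha$.

**A1′.** We have $\pi=\rho*\mathcal N(0,\sigma^2I)$, and for every $1$-Lipschitz $F$ and $t\ge0$,
$$\rho\Big(F>\int F\,d\rho+A+t\Big)\le e^{-t^2/(2K^2)}.$$
In this case $\kappa=1+K^2/\sigma^2$.

The hypotheses of (1) imply A1 with any smaller value of $\alpha$ (Gentiloni-Silveri and Ocello, 2025, Appendix B.1). Assumption A1′ covers every $\rho$ that has bounded support or satisfies a $T_1$ inequality.

Our assumption on the estimator is the one used for (1).

**A2.** For all $k<N$, $\ \|\hat s_k(X^\star_k)-s_{\tau_k}(X^\star_k)\|_2\le\varepsilon$.

Define $\beta=1$ for $\kappa\le2$ and $\beta=\kappa^2/(4(\kappa-1))$ for $\kappa>2$. The exponents are as follows.

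| Range of $\kappa$ | $a_*=\min\{1,\frac{\beta}{2\beta-2}\}$ | $b_*=\frac{\beta}{2\beta-1}$ |
|---|---|---|
| $\kappa\le2$ | $1$ | $1$ |
| $2<\kappa\le4+2\sqrt2$ | $1$ | $\frac{\kappa^2}{\kappa^2+(\kappa-2)^2}$ |
| $\kappa>4+2\sqrt2$ | $\frac{\kappa^2}{2(\kappa-2)^2}$ | $\frac{\kappa^2}{\kappa^2+(\kappa-2)^2}$ |

### 3.1. Main results

**Theorem 3.1 (Upper bound).** *Assume A2 and either A1 or A1′. Let $0<a<a_*$ and $0<b<b_*$. There are $c,C>0$ such that, whenever $\mathsf d^4\eta\le c$ and $\varepsilon\sqrt T\le c$,*
$$\mathcal W_2\big(\pi,\mathcal L(X^\star_N)\big)\le C\Big((\mathsf d^4\eta)^a+(\varepsilon\sqrt T)^b\Big).$$
*Under A1 the constants depend only on $a,b,\alpha,L,A,d$. Under A1′ they depend only on $a,b,\sigma,K,A$.*

For the lower bounds, fix $\sigma,K>0$ and put $L=\sigma^{-2}$ and $\alpha=(\sigma^2+K^2)^{-1}$. Every pair $0<\alpha<L$ arises in this way, and the two definitions of $\kappa$ agree. We take $A$ sufficiently large in terms of $\sigma,K,d$.

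**Theorem 3.2 (Lower bound).** *Let $d\ge1$, $a>a_*$ and $b>b_*$. There is $c>0$ with the following property. For every $(T,h,\varepsilon)$ with $\eta+\varepsilon\le c$, there are a mixture $\pi$ of at most two Gaussians satisfying A1 and A1′, and an estimator satisfying A2, such that*
$$\mathcal W_2\big(\pi,\mathcal L(X^\star_N)\big)\ge c\,(\eta^a+\varepsilon^b).$$

The loss of order also occurs for a target that does not change with the parameters of the sampler.

**Theorem 3.3 (Fixed targets).** *Let $d=1$.*

1. *If $\kappa>2$, there is one $\pi$ satisfying A1 and A1′ with the following property. Along a sequence $\varepsilon_j\to0$ with $h_j\asymp e^{-2T_j}\asymp\varepsilon_j^4$, some estimators satisfying A2 give error at least $\varepsilon_j^{\,b_*+o(1)}$.*
2. *If $\kappa>4+2\sqrt2$, there is one such $\pi$ for which exact scores give error at least $h_j^{\,a_*+o(1)}$, along a sequence $h_j\asymp e^{-2T_j}\to0$.*

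**Remark 3.4.**

- The mixtures in Theorem 3.2 satisfy the hypotheses of (1) with the given $\alpha,L$ and a finite $M$. Thus $a_*$ and $b_*$ are also the optimal $M$-free exponents within the weakly log-concave class, when the tail constant $A$ is fixed.
- Along the sequence in Theorem 3.3(1), the bracket in (1) is $O(\varepsilon_j\log(1/\varepsilon_j))$. Since $b_*<1$, no finite constant makes (1) true for that target.
- Under A1′, the score term in Theorem 3.1 is dimension-free.

## 4. Gaussian mixture example

Assume $K>\sigma$, so that $\beta>1$, and fix $1<\gamma<\beta$. For large $r$, let $w=e^{-(r+2)^2/(2K^2)}$. Let $\rho_0$ be a law on $[0,\sqrt r]$ such that
$$\int e^{(\mu+1)^2/(2K^2)}\rho_0(d\mu)\le e^{1/(2K^2)}+1.\tag{3}$$
The main case is $\rho_0=\delta_0$. Define
$$\pi^m=\big((1-w)\rho_0+w\delta_r\big)*\mathcal N(m,\sigma^2),\qquad m\in\{0,1\}.$$
Let $\tilde\pi$ be $\pi^0$ with $w$ replaced by $\tilde w=w+w^\gamma$.

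**Proposition 4.1.** *The following hold for $r\ge r_0$, where $r_0,c,C$ depend only on $\sigma,K,\gamma$.*

1. *If $w^{\gamma-1}\le\eta\le r^{-4}$, the exact-score sampler has error at least $c\,w^{\gamma/2}/r$ for one of the targets $\pi^0,\pi^1$.*
2. *We have $\mathcal W_2(\pi^0,\tilde\pi)\ge c\,w^{\gamma/2}$. If $\eta\le\sqrt w$, the exact score of $\tilde\pi$ satisfies A2 for the target $\pi^0$, with $\varepsilon=\varepsilon_r:=Crw^{\gamma-1/2}$.*

The proof also shows that the two scores in part 2 are $\varepsilon_r$-close in $L^2(p_\tau)$ at every time. Under this usual notion of accuracy, no algorithm that sees only the estimated score can improve on $b_*$.

**Corollary 4.2.** *If (1) holds for all sufficiently small $h$, then $C(1,M,1)\ge e^{(1/4-o(1))M}$ as $M\to\infty$.*

This rules out a polynomial constant. The explicit constant in Appendix C of Gentiloni-Silveri and Ocello (2025) is polynomial in $M$ when $\alpha=L=1$, so it must be enlarged. Its derivation uses $\|\nabla^2U\|\le L$, which the one-sided condition does not imply.

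## 5. Regime Switching

Let the data law $\rho$ satisfy the concentration condition in A1′ with constant $K$. It need not have a density. Stopping the sampler at noise time $t>0$ amounts to targeting the OU marginal at time $t$. This marginal satisfies A1′ with
$$\kappa(t)=1+\frac{K^2}{e^{2t}-1}.$$
Theorems 3.1 and 3.2 therefore give two exact switching times for this class.

**Discretization and initialization.** The worst-case exponent of $h+e^{-2T}$ equals one if and only if
$$t\ge\tfrac12\log\big(1+(3-2\sqrt2)K^2\big).$$

**Score error.** The worst-case exponent of $\varepsilon$ equals one if and only if
$$t\ge\tfrac12\log(1+K^2).$$

Neither statement requires any forward marginal to be log-concave.

## 6. Sketch of the proof of the main results

**Depth of a valley.** Under either assumption, a region of mass $w$ is connected to the bulk through a valley of density at least about $w^\beta$. In the mixture example this is attained. Once more than $w^\beta$ mass must cross the valley, the squared transport cost is at least proportional to that mass.

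**Mass moved by each error.** A score error $\varepsilon$ can change a weight $w$ by about $\varepsilon\sqrt w$. Discretization and initialization change it by only about $\eta w$. Equating each quantity with $w^\beta$ and evaluating $w^{\beta/2}$ gives the exponents $\beta/(2\beta-1)$ and $\beta/(2\beta-2)$.

**Upper bound.** We subtract the accumulated local errors from (2) and remove the remaining drift by a change of measure. Up to a small displacement, the exact-score output then has a density ratio to $\pi$ that is uniformly close to one. Two Hölder transport inequalities finish the proof, one for bounded density ratios and one for relative entropy.

**Lower bound.** Translating the target by one unit does not translate the output by exactly one unit. The discrepancy is a shift of the driving noise. Gaussian isoperimetry shows that this shift changes the weight of the rare component.

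## 7. Conclusions

Without weak convexity, the ratio $\kappa$ determines the worst-case Wasserstein exponents of the sampler. Score errors and numerical errors lose their linear behavior at different thresholds.

We have not settled the endpoints $a=a_*$ and $b=b_*$, or whether the factor $\sqrt T$ is needed. The power $\mathsf d^4$ is not optimized. Under A1 alone, we do not claim polynomial dependence on $d$.

# Appendix

**Appendix A** proves the lower bounds. **Appendix B** bounds the score and compares the exact-score chain with the reversed process. **Appendix C** proves Theorem 3.1. **Appendix D** contains the functional inequalities. Appendices B–D do not use Appendix A. Constants $c,C$ may change from line to line and have only the dependence allowed in the statement being proved.

## A. Gaussian mixture example

It suffices to work in dimension one. For $d>1$, take the product with $\mathcal N(0,\sigma^2I_{d-1})$ and use exact scores in the added coordinates. The first coordinate evolves independently, and projection does not increase $\mathcal W_2$.

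By (3), all our mixing laws, including their translates by one, have uniformly bounded $\int e^{|\mu|^2/(2K^2)}d\rho$. This gives both data assumptions with a uniform $A$:

- For A1, use $\nabla^2U\preceq\sigma^{-2}I$ and $|x-\mu|^2/\sigma^2+|\mu|^2/K^2\ge\alpha|x|^2$.
- For A1′, use $F(\mu)-\int F\,d\rho\le|\mu|+\int|\cdot|\,d\rho$ and Markov's inequality.

For a mixture, $p_\tau$ is the law of $e^{-\tau}\mu+\sqrt{v_\tau}\,\xi$, where $v_\tau=1+(\sigma^2-1)e^{-2\tau}$. Differentiation gives
$$s_\tau'(x)=1-v_\tau^{-1}+e^{-2\tau}v_\tau^{-2}\operatorname{Var}(\mu\mid x).\tag{4}$$

### A.1. Translating the target

**Lemma A.1.** *Let $\rho$ be supported in $[0,r]$, with $r\ge1$, and let $\eta\le\min\{c,r^{-4}\}$. Let $V(z)$ be the exact-score output for $\rho*\mathcal N(0,\sigma^2)$, as a function of the noise $z=(z_0,\dots,z_N)$. There is $\omega\in\mathbb R^{N+1}$ such that the output for $\rho*\mathcal N(1,\sigma^2)$ is $1+V(z-\omega)$, and everywhere*
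$$\omega\cdot\nabla V\ge c\,\eta r^{-2}\max\{1,|\nabla V|\}.$$

*Proof.* Put $\Psi_k(x)=(1-h)x+2hs_{\tau_k}(x)$. The translated target has score $s_\tau(x-e^{-\tau})+e^{-\tau}$. If $X_k$ is its chain, then $x_k=X_k-e^{-\tau_k}$ satisfies
$$x_0=z_0-e^{-T},\qquad x_{k+1}=\Psi_k(x_k)+\sqrt{2h}\,z_{k+1}-e^{-\tau_k}(e^h-1-h).$$
This proves the first claim, with $\omega_0=e^{-T}$ and $\omega_{k+1}=e^{-\tau_k}(e^h-1-h)/\sqrt{2h}$.

By (4), for small $h$,
$$\exp(-Che^{-2\tau_k})\le\frac{\Psi_k'}{1-h}\le\exp(Cr^2he^{-2\tau_k}).$$
Along any trajectory, write $J_k=\prod_{l=k}^{N-1}\Psi_l'=(1-h)^{N-k}j_k$. Since $\sum_{l<k}he^{-2\tau_l}\le e^{-2\tau_k}$, we obtain
$$c\le j_k\le Cj_0\ \text{ for all }k,\qquad j_k\ge cj_0\ \text{ if }\tau_k\ge\log r.\tag{5}$$
Hence $|\nabla V|^2=J_0^2+2h\sum_{k\ge1}J_k^2\le Cj_0^2$. Moreover,
$$\omega\cdot\nabla V\ge e^{-T}J_0+\frac{h^2}{2}\sum_{k\ge1}e^{-\tau_{k-1}}J_k .$$
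The bound on $\eta$ ensures $T\ge\log r+2$ and $h\log r\le1$. At least $1/(2h)$ indices satisfy $\tau_k\in[\log r,\log r+1]$. Keeping only these and using $1-h\ge e^{-h-h^2}$ gives
$$\omega\cdot\nabla V\ge j_0\big(e^{-2T-hT}+ch/r^2\big).$$
If $hT\le1$, the bracket is at least $c\eta/r^2$. If $hT>1$, then $e^{-2T}\le h$ and the same bound holds. ∎

### A.2. Proof of Proposition 4.1

**Step 1. The valley.** Let $x_*=\frac r2(1+\sigma^2/K^2)<r$. Then
$$\frac{x_*^2}{2\sigma^2}=\beta\,\frac{r^2}{2K^2},\qquad \frac{(r-x_*)^2}{2\sigma^2}=(\beta-1)\frac{r^2}{2K^2}.$$
Gaussian tail bounds give, uniformly in $\rho_0$ as $r\to\infty$,
$$\pi^0([x_*-1,x_*+1])\le w^{\beta-o(1)},\qquad P_*:=\pi^0((x_*,\infty))=(1+o(1))w.$$
In any coupling of $\pi^0$ with a law $\nu$, mass at least $|\nu((x_*,\infty))-P_*|$ crosses $x_*$. The part that starts outside $[x_*-1,x_*+1]$ travels at least distance one. Therefore
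$$\mathcal W_2^2(\pi^0,\nu)\ge|\nu((x_*,\infty))-P_*|-w^{\beta-o(1)}.\tag{6}$$

**Step 2. Exact scores.** Let $S_m=\{z:V(z-m\omega)>x_*\}$, and let $P_m$ be its Gaussian measure. Put $\ell=cw^{\gamma-1}/r^2$. By Lemma A.1, $V$ is nondecreasing in the direction $\omega+\zeta$ whenever $|\zeta|\le\ell$. Thus $S_0$ contains the $\ell$-neighborhood of $S_1$. Gaussian isoperimetry (Borell, 1975) gives
$$P_0\ge\Phi\big(\Phi^{-1}(P_1)+\ell\big).$$
If $P_1\notin[w/2,2w]$, then $|P_1-P_*|\ge w/3$. Otherwise $P_0-P_1\ge c\ell w$, because $\Phi'\ge c\Phi$ on $(-\infty,0]$. In both cases, $|P_m-P_*|\ge cw^\gamma/r^2$ for some $m$. Since $\gamma<\beta$, applying (6) to the law of $V(Z-m\omega)$ proves part 1.

**Step 3. Perturbed scores.** We have $\tilde\pi((x_*,\infty))-P_*=(1-o(1))w^\gamma$. So (6) gives the bound on $\mathcal W_2(\pi^0,\tilde\pi)$.

Let $\tilde p_\tau,\tilde s_\tau$ be the marginals and scores of $\tilde\pi$. Let $q_\tau(x)$ be the posterior probability, under $\tilde p_\tau$, of the component at $r$. Then
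$$\int q_\tau\,d\tilde p_\tau=\tilde w\le2w,\qquad |(\log q_\tau)'|=\frac{e^{-\tau}}{v_\tau}\big|r-\mathbb E[\mu\mid x]\big|\le Cre^{-\tau},$$
and
$$\frac{p_\tau}{\tilde p_\tau}=\frac{1-w}{1-\tilde w}(1-q_\tau)+\frac{w}{\tilde w}\,q_\tau.$$
The two coefficients lie in $[1/2,2]$ and differ by at most $Cw^{\gamma-1}$. Consequently,
$$|s_\tau-\tilde s_\tau|^2\le Cr^2w^{2\gamma-2}q_\tau.\tag{7}$$
Since $p_\tau\le2\tilde p_\tau$, this proves the $L^2(p_\tau)$ bound stated after the proposition.

To verify A2, apply Proposition B.2 to $\tilde\pi$ with $n=\mathsf d+2\log(1/\eta)$. As $\eta\le\sqrt w$, we have $e^{-n}\le w$, and $\delta\le1/r$ for large $r$. The sampler that uses $\tilde s$ therefore satisfies
$$\mathbb E\,q_{\tau_k}(X_k^\star)\le e^{Cr\delta}(1+\delta)\tilde w+3e^{-n}\le Cw.$$
Together with (7), this proves part 2. ∎

### A.3. Proof of Theorem 3.2

It suffices to obtain each of the two terms separately.

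First take $\rho=\delta_0$ and $r=1$ in Lemma A.1. Then $V(z)-V(z-\omega)\ge c\eta$. Comparing means, one of the targets $\mathcal N(0,\sigma^2)$, $\mathcal N(1,\sigma^2)$ has exact-score error at least $c\eta$. For the centered target, adding the constant $\varepsilon$ to the score produces output mean $2h\varepsilon\sum_{k\ge1}J_k\ge c\varepsilon$, by (5). These examples settle the cases in which an exponent equals one.

If $a_*<1$, choose $\gamma\in(1,\beta)$ with $\gamma/(2\gamma-2)<a$. Choose $r$ so that $\eta=w^{\gamma-1}$. Proposition 4.1(1), with $\rho_0=\delta_0$, gives error at least $c\eta^a$.

If $b_*<1$ and $\varepsilon>0$, choose $\gamma\in(1,\beta)$ with $\gamma/(2\gamma-1)<b$. Choose $r$ so that $\varepsilon_r=\varepsilon$. Then $w^{\gamma/2}\ge c\varepsilon^b$. If $\eta>\sqrt w$, the Gaussian example already has error at least $cw^{\gamma/2}$. Otherwise, the sampler that uses $\tilde s$ satisfies A2 for both $\pi^0$ and $\tilde\pi$. Its output is at distance at least $\frac12\mathcal W_2(\pi^0,\tilde\pi)$ from one of them. ∎

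### A.4. Proof of Theorem 3.3

Given $h$, take $N=\lceil\log(1/h)/(2h)\rceil$. Then $e^{-2T}\asymp h$ and $h\le\eta\le2h$. Two choices of $h$ will be used.

* With $h=w^{\gamma-1}$, Proposition 4.1(1) applies.
* With $h=\varepsilon_r^4$, Theorem 3.1 with $a=1/2$ puts the sampler that uses $\tilde s$ within $C\varepsilon_r^2=o(w^{\gamma/2})$ of $\tilde\pi$. By Proposition 4.1(2), this sampler satisfies A2 for $\pi^0$, and
$$\mathcal W_2\big(\pi^0,\mathcal L(X_N^\star)\big)\ge cw^{\gamma/2}.\tag{8}$$

Let $\gamma_j\uparrow\beta$. Starting from $\rho^{(0)}=\delta_0$, define
$$\rho^{(j)}=(1-w_j)\rho^{(j-1)}+w_j\delta_{r_j},$$
where $w_j$ is the weight associated with $r_j$. Require $r_j\ge r_{j-1}^2$ and $e^{-r_j/K^2}\le2^{-j}$, so that (3) holds at every stage. Take $r_j$ large enough that both bounds above apply, and that their constants and powers of $r_j$ are $w_j^{o(1)}$. The laws $\rho^{(j)}$ converge in total variation to a law $\rho$, and their distance to it is at most $\sum_{i>j}w_i$.

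We must check that later atoms preserve the bounds from stage $j$. Fix $(T,h)$, and let a mixing law tend to $\rho^{(j)}$ in total variation while satisfying (3). The targets converge in $\mathcal W_2$. Their scores converge locally uniformly and have uniformly linear growth, by Lemma B.1. By dominated convergence, the exact-score outputs converge in $\mathcal W_2$. The A2 error of the fixed estimator from stage $j$ also converges.

We can therefore choose $r_{j+1}$ so large that every continuation preserves the stage-$j$ bounds within a factor of two. The target $\rho*\mathcal N(0,\sigma^2)$ proves part 1. For part 2, take $\rho*\mathcal N(m,\sigma^2)$ with a value of $m$ that works for infinitely many $j$. ∎

### A.5. Proof of Corollary 4.2

Take $\sigma=1$ and $\rho_0=\delta_0$. For $\pi^0$, we have $U'(x)=x-\frac r2-\frac r2\tanh(\frac{rx}2+c_0)$ for some $c_0$. Since $\tanh s-\tanh t\le2\tanh\frac{s-t}2$ for $s\ge t$,
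$$U'(x+\ell)-U'(x)\ge\ell-2\sqrt M\tanh(\ell\sqrt M/2)\qquad(\ell>0),\qquad M=r^2/4.$$
This is $(1,M)$-weak convexity. Also $U''\le1$, and $m_2$ is bounded.

Take $e^{-2T}\asymp\varepsilon_r^4$. The proof of (8) applies to every $h\le\varepsilon_r^4$, and the bracket in (1) is $O(\varepsilon_r\log(1/\varepsilon_r))$. Hence
$$C(1,M,1)\ge w^{-(\gamma-1)/2+o(1)}=\exp\Big(\frac{\gamma-1+o(1)}{K^2}\,M\Big).$$
Let $\gamma\uparrow\beta$ and then $K\to\infty$. The coefficient $(\beta-1)/K^2=\frac14(1-K^{-2})^2$ tends to $\frac14$. ∎

## B. Propagation of the assumptions

### B.1. Growth of the score

Under either data assumption, $U-L|x|^2/2$ is concave (with $L=\sigma^{-2}$ under A1′), and
$$c|x|^2-C\mathsf d\le U(x)\le C(|x|^2+\mathsf d).\tag{9}$$

Under A1, the lower bound is assumed. Half of the mass lies in a ball of radius $C$, so a minimizer $x_0$ of $U$ satisfies $|x_0|+|U(x_0)|\le C$. The upper bound follows from
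$$U(x)\le U(x_0)+\tfrac L2|x-x_0|^2.\tag{10}$$

Under A1′, the upper bound is Jensen's inequality. For the lower bound, use $|x-\mu|^2/(2\sigma^2)\ge c|x|^2/2-c|\mu|^2$ and $\int e^{c|\mu|^2}d\rho\le e^{C\mathsf d}$, both valid for small $c$.

In both cases, semiconcavity also gives
$$|\nabla U(x)|^2\le2L\,(U(x)-\min U)\le C(|x|^2+\mathsf d).$$

**Lemma B.1.** *For $\tau>0$,*
$$|s_\tau(x)|\le Ce^{-\tau}(\sqrt{\mathsf d}+|x|),\qquad \|\nabla s_\tau(x)\|_{\rm Fr}\le\frac{Ce^{-2\tau}}{\sqrt{\tau\wedge1}}(\mathsf d+|x|^2).$$
*If $h\le1/2$ and $q\ge\mathsf d$, then $\|\bar X_t\|_q+\|X_k^\infty\|_q\le C\sqrt q$.*

*Proof.* Put $v=1-e^{-2\tau}$ and rotate $(Y,\xi)$ to
$$X=e^{-\tau}Y+\sqrt v\,\xi,\qquad Z=\sqrt v\,Y-e^{-\tau}\xi.$$
By (9), the joint density of $(X,Z)$ lies between $e^{-C(\mathsf d+|x|^2+|z|^2)}$ and $e^{C\mathsf d-c|z|^2}$. Thus $\mathbb E[e^{c|Z|^2/2}\mid X=x]\le e^{C(\mathsf d+|x|^2)}$. Jensen's inequality and $Y=e^{-\tau}X+\sqrt v Z$ give
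$$\mathbb E\big[|Z|^2+|Y|^2+|\nabla U(Y)|^2\mid X=x\big]\le C(\mathsf d+|x|^2).$$
Differentiate $(p_\tau/\varphi)(x)=\int(\pi/\varphi)(e^{-\tau}x+\sqrt vz)\varphi(z)\,dz$, and then differentiate the conditional law of $Y$. This yields
$$s_\tau(x)=e^{-\tau}\mathbb E[Y-\nabla U(Y)\mid X=x],\qquad \nabla s_\tau(x)=\frac{e^{-2\tau}}{\sqrt v}\operatorname{Cov}(Y-\nabla U(Y),Z\mid X=x).$$
The score bounds follow by Cauchy–Schwarz.

By (9), $\mathbb Ee^{c|Y|^2}\le e^{C\mathsf d}$, which bounds the moments of $\bar X_t$. Next write $X_k^\infty=G_k+G_k'$, where $G_k$ is the chain with zero score and the same noise. It is centered Gaussian with covariance at most $2I$, and
$$\|G'_{k+1}\|_q\le(1+Che^{-\tau_k})\|G'_k\|_q+Che^{-\tau_k}\sqrt q.$$
Since $\sum_k he^{-\tau_k}\le1$, Grönwall's lemma concludes. ∎

### B.2. A small displacement and a small relative error

The next proof combines a shift with a change of measure, in the spirit of Altschuler and Chewi (2024). We need uniform control of the resulting density, because an entropy bound would lead only to the exponent $b_*$.

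We use the Burkholder–Davis–Gundy (BDG) inequality in the following form (Seidler, 2010). For $q\ge2$ and a universal $C$,
$$\Big\|\int H_t\,dB_t\Big\|_q\le C\sqrt q\,\Big\|\Big(\int\|H_t\|_{\rm Fr}^2\,dt\Big)^{1/2}\Big\|_q.$$

**Proposition B.2.** *There is $C_1$ with the following property. Let $n\ge\max\{2,\mathsf d+\log(1/\eta)\}$, and suppose $\delta:=C_1\eta n^4\le1/2$. For each $k\le N$ there is a pair $(X,X')$ such that*
$$\mathcal L(X')=\mathcal L(X_k^\infty),\qquad \Big|\frac{d\mathcal L(X)}{dp_{\tau_k}}-1\Big|\le\delta,\qquad \Pr\big(|X-X'|>\delta e^{\tau_k}\big)\le3e^{-n}.$$

*Proof.* Taking $C_1$ large ensures $h\le1/2$ and $T\ge2$. Put $\Lambda=\log(e/h)$. By monotonicity, $h\Lambda\le\eta\log(e/\eta)\le\eta n$.

**Step 1. Local errors.** Start (2) at $\bar X_0=e^{-T}Y+\sqrt{1-e^{-2T}}\,\xi$, where $(Y,\xi)$ is $\mathcal F_0$-measurable. Then $E_0:=\bar X_0-\xi$ satisfies $\|E_0\|_{3n}\le Ce^{-T}\sqrt n$.

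Let $\mathbf b_t=-\bar X_t+2s_{T-t}(\bar X_t)$. The OU equation gives $\partial_\tau s=\Delta s+(\nabla s)(2s-x)-s$. As in Conforti et al. (2025), Itô's formula then gives, for $t<T$,
$$d\mathbf b_t=\bar X_t\,dt+\sqrt2\,\big(2\nabla s_{T-t}(\bar X_t)-I\big)dB_t.$$
Define
$$\zeta_j=\int_{t_j}^{t_{j+1}}(\mathbf b_t-\mathbf b_{t_j})\,dt=\int_{t_j}^{t_{j+1}}(t_{j+1}-t)\,d\mathbf b_t,\qquad R_k=\sum_{j<k}(1-h)^{k-1-j}\zeta_j.$$
On the last interval, the identity follows by letting $t\uparrow T$, since $\mathbf b$ is pathwise bounded.

The finite-variation part of $R_k$ has $L^{3n}$-norm at most $Ch\sqrt n$. For the martingale part, note that $t_{j+1}-t\le h\wedge(T-t)$, so
$$\sum_{j<k}(1-h)^{2(k-1-j)}\int_{t_j}^{t_{j+1}}\frac{(t_{j+1}-t)^2}{(T-t)\wedge1}\,dt\le Ch^2\Lambda.$$
BDG, Minkowski's inequality and Lemma B.1 give $\|R_k\|_{3n}\le Cn^{3/2}h\sqrt\Lambda$.

**Step 2. The shift.** Let $\chi_k=(1-h)^k(\tau_k\wedge1)$ and $E_k=\chi_kE_0+R_k$. Then
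$$\|E_k\|_{3n}\le C\sqrt n\,e^{-2T+\tau_k}(\tau_k\wedge1)+Cn^{3/2}h\sqrt\Lambda.\tag{11}$$
In particular, this norm is at most $C\eta n^2e^{\tau_k}$, and also at most $C\sqrt n$.

The process $Y_k=\bar X_{t_k}-E_k$ starts at $\xi$ and satisfies
$$Y_{k+1}=(1-h)Y_k+2hs_{\tau_k}(Y_k)+\sqrt2\,(B_{t_{k+1}}-B_{t_k})+h\psi_k,$$
with the $\mathcal F_{t_k}$-measurable drift error
$$\psi_k=2\big(s_{\tau_k}(\bar X_{t_k})-s_{\tau_k}(Y_k)\big)+\frac{(1-h)\chi_k-\chi_{k+1}}{h}\,E_0.$$
The second term vanishes unless $\tau_k<2$, and its $L^n$-norm is at most $C\eta\sqrt n$. By Lemma B.1, the first term is bounded by
$$Ce^{-2\tau_k}(\tau_k\wedge1)^{-1/2}\big(\mathsf d+|\bar X_{t_k}|^2+|E_k|^2\big)|E_k|.$$
Hölder's inequality and (11) yield
$$\|\psi_k\|_n\le C\eta n^{3/2}e^{-\tau_k}+Cn^{5/2}h\sqrt\Lambda\,e^{-2\tau_k}(\tau_k\wedge1)^{-1/2}.$$
Summing, we get
$$\sum_{k<N}h\|\psi_k\|_n^2\le C\eta^2n^3+Cn^5h^2\Lambda^2\le C\eta^2n^7.\tag{12}$$

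**Step 3. Change of measure.** Set $\psi(t)=\psi_k$ on $[t_k,t_{k+1})$. Let $D_0=1$ and $dD_t=-D_t\,\psi(t)\cdot dB_t/\sqrt2$. Let $S$ be the first time at which $|D_t-1|=\delta$. The stopped process is a bounded martingale, and BDG with (12) gives $\|D_{T\wedge S}-1\|_n\le C\eta n^4$. For $C_1$ large, Markov's inequality gives
$$\mathbb P(S\le T)\le e^{-n},\qquad \mathbb P(|E_k|>\delta e^{\tau_k})\le e^{-n}.$$

Let $\mathbb Q=D_{T\wedge S}\,\mathbb P$. It agrees with $\mathbb P$ on $\mathcal F_0$. By Girsanov's theorem,
$$W_t=B_t+\frac1{\sqrt2}\int_0^{t\wedge S}\psi(t')\,dt'$$
is a $\mathbb Q$-Brownian motion. Let $Y_k'$ be the exact-score chain started at $\xi$ and driven by $W$. Under $\mathbb Q$ it has the law of $X_k^\infty$, and it equals $Y_k$ on $\{S>T\}$. Since $|d\mathbb Q/d\mathbb P-1|\le\delta\le1/2$, the pair $(\bar X_{t_k},Y_k')$ under $\mathbb Q$ has the required properties. ∎

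## C. Main Theorem

*Proof of Theorem 3.1.* Let $n=C_2(\mathsf d+\log(1/\eta))$, with $C_2$ large, and put $x=\mathsf d^4\eta$. Since $\log(1/\eta)\le4\mathsf d+\log(1/x)$,
$$\delta=C_1\eta n^4\le Cx\log^4(e/x).$$
This is at most $1/16$ when $x$ is small. Take the pair $(X,X')$ from Proposition B.2 with $k=N$, and let $\lambda=\mathcal L(X)$.

Write $\hat\pi=\mathcal L(X_N^\star)$ and $H=\varepsilon^2T$. The transition kernels of $X^\star$ and $X^\infty$ are Gaussian with covariance $2hI$. The chain rule for relative entropy and A2 give
$$\mathrm{KL}\big(\hat\pi\mid\mathcal L(X')\big)\le\sum_{k<N}\frac{(2h\varepsilon)^2}{4h}=H.$$
Reweight the pair by $G=\frac{d\hat\pi}{d\mathcal L(X')}(X')$. After reweighting, $X'$ has law $\hat\pi$, and $X$ has some law $\nu$. By data processing, $\mathrm{KL}(\nu\mid\lambda)\le H$.

**Bound on $\mathcal W_2(\hat\pi,\nu)$.** Let $R=|X-X'|$. Lemma B.1 gives $\|R\|_q\le C\sqrt q$ for all $q\ge\mathsf d$. Hence $\mathbb Ee^{2cR^2}\le e^{C\mathsf d}$, with constants independent of $C_2$. The entropy variational inequality and Cauchy–Schwarz give
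$$c\,\mathbb E[GR^2\mathbf 1_{R>\delta}]\le H+\log\mathbb Ee^{cR^2\mathbf 1_{R>\delta}}\le H+\sqrt3\,e^{(C\mathsf d-n)/2}\le H+\eta^2,$$
provided $C_2$ is large. Thus $\mathcal W_2(\hat\pi,\nu)\le C(\delta+\sqrt H)$.

**Bound on $\mathcal W_2(\nu,\lambda)$.** For small $H$, Pinsker's inequality allows us to apply Lemma D.3(2). It gives $\mathcal W_2(\nu,\lambda)\le CH^{b/2}$.

**Bound on $\mathcal W_2(\lambda,\pi)$.** Choose $a<a'<a_*$. Lemma D.3(1), with reference measure $\pi$, gives $\mathcal W_2(\lambda,\pi)\le C\delta^{a'}\le Cx^a$.

Adding the three bounds proves the theorem. ∎

## D. Technical lemmata

Throughout this appendix, A1 or A1′ holds. The first lemma is a capacity form of a weak Poincaré inequality, in the sense of Röckner and Wang (2001).

**Lemma D.1.** *Let $\gamma>\beta$. Every Lipschitz $u$ with $\pi(u\le0)\ge1/4$ satisfies*
$$\int|\nabla u|^2d\pi\ge c\,\pi(u\ge2)^\gamma.$$

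*Proof.* Write $w=\pi(u\ge2)$, and assume $w>0$.

**Case A1.** Choose $\alpha'<\alpha$ and $L'>L$ such that $\kappa'=L'/\alpha'>2$ and $\beta'=\kappa'^2/(4(\kappa'-1))<\gamma$. We first show that
$$\pi(z)\ge c\,\pi(x)^{\beta'}\qquad\text{whenever }|y|\le1\text{ and }z\in[y,x].\tag{13}$$

Write $x=y+\ell\mathbf e$, with $|\mathbf e|=1$ and $\ell\ge0$. Set $g(t)=U(y+t\mathbf e)+C'$. By A1 and (10), we can choose $C'$ so that
$$\alpha't^2/2\le g(t)\le L't^2/2+C\qquad(t\in\mathbb R).$$
By semiconcavity, $g$ lies below a parabola $P(t)=c_0+\frac{L'}2(t-\mu)^2$ that touches it at $\ell$. Since $P(t)\ge\alpha't^2/2$ for all $t$,
$$g(\ell)\ge c_0\ge\frac{L'\mu^2}{2(\kappa'-1)}.$$
If $\mu\le t\le\ell$, then $g(t)\le P(t)\le g(\ell)$. If $0\le t<\mu$, put $\bar\mu=\sqrt{2(\kappa'-1)c_0/L'}\ge\mu$. Then
$$g(t)\le C+\min\Big\{\tfrac{L'}2t^2,\ c_0+\tfrac{L'}2(\bar\mu-t)^2\Big\}.$$
On $[0,\bar\mu]$, the first expression increases and the second decreases. They meet at $t=\bar\mu\kappa'/(2\kappa'-2)$, where their value is $\beta'c_0$. Therefore $g(t)\le\beta'g(\ell)+C$ on $[0,\ell]$, which is (13).

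Fix $\beta'<\gamma'<\gamma$. By (13) and the tail bound, $|x-y|^2\pi(x)^{\gamma'}\le Ce^{-c|x|^2}\pi(z)$. Integration along segments gives
$$\int_{|y|\le1}\!\int|u(x)-u(y)|^2\pi(x)^{\gamma'}dx\,dy\le C\int_0^1\!\!\int_{|y|\le1}\!\int e^{-c|x|^2}\big(|\nabla u|^2\pi\big)\big(y+t(x-y)\big)\,dx\,dy\,dt.$$
For $t\ge1/2$ integrate first in $x$, and for $t<1/2$ first in $y$. Each change of variables costs at most $2^d$. The right side is therefore at most $C\int|\nabla u|^2d\pi$.

For each $y$, we have $|u(x)-u(y)|\ge1$ on one of the sets $\{u\le0\}$ and $\{u\ge2\}$. Both have mass at least $w/4$. For any set $S$, Hölder's inequality gives
$$\pi(S)^\gamma\le\Big(\int_S\pi^{\gamma'}dx\Big)\Big(\int\pi^{(\gamma-\gamma')/(\gamma-1)}dx\Big)^{\gamma-1}\le C\int_S\pi^{\gamma'}dx.$$
The left side of the segment inequality is thus at least $cw^\gamma$.

**Case A1′.** Rescale so that $\sigma=1$. If $K<1$, increase $K$ to $1$, which leaves $\beta$ unchanged. Write $\mathcal N_\mu=\mathcal N(\mu,I)$. The function
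$$F(\mu)=\Phi^{-1}\big(\mathcal N_\mu(u\ge1)\big)$$
is finite and $1$-Lipschitz. This classical fact follows from the Neyman–Pearson lemma; see also Bakry and Ledoux (1996). The Gaussian Poincaré inequality gives
$$\int|\nabla u|^2d\mathcal N_\mu\ge\operatorname{Var}_{\mathcal N_\mu}(u)\ge\mathcal N_\mu(u\le0)\,\Phi(F(\mu))+\mathcal N_\mu(u\ge2)\,\Phi(-F(\mu)).$$
The last step uses $\operatorname{Var}(u)=\mathbb E(u-u')_+^2$ for an independent copy $u'$.

Let $z=-\int F\,d\rho$, $\ r_1=A+K\sqrt{2\log8}$ and $r=A+K\sqrt{2\log(2/w)}$. By A1′,
$$\rho(F<-z-r_1)\le1/8,\qquad \rho(F>-z+r)\le w/2.$$
Integrating in $\mu$ therefore yields
$$\int|\nabla u|^2d\pi\ge\tfrac18\,\Phi(-z-r_1)+\tfrac w2\,\Phi(z-r).$$
The first term decreases in $z$ and the second increases. So the sum is at least the smaller of their values at $z_*=\frac r2(1+K^{-2})$. Since
$$\frac{z_*^2}2=\beta\frac{r^2}{2K^2},\qquad\frac{(r-z_*)^2}2=(\beta-1)\frac{r^2}{2K^2},$$
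both values are $w^{\beta+o(1)}$ as $w\to0$. They are bounded below when $w$ is bounded below. Both are therefore at least $cw^\gamma$. ∎

**Lemma D.2.** *If $\pi(S)\ge1/8$, then $\int e^{c\operatorname{dist}(x,S)^2}d\pi\le C$.*

*Proof.* Under A1, the set $S$ meets a centered ball of radius $C$, and the tail bound applies.

Under A1′, let $F=\operatorname{dist}(\cdot,S)$ and $\bar F(\mu)=\mathbb EF(\mu+\sigma\xi)$. Both functions are $1$-Lipschitz. Hence $F(\mu+\sigma\xi)-\bar F(\mu)$ and $\bar F(\mu)-\int F\,d\pi$ have dimension-free Gaussian tails. Since $F$ vanishes with probability at least $1/8$, we get $\int F\,d\pi\le C$, and the claim follows. ∎

The last lemma adapts the Hamilton–Jacobi method of Bobkov et al. (2001).

**Lemma D.3.** *Let $\lambda$ and $\nu=(1+g)\lambda$ be probability measures with $\frac12\le d\lambda/d\pi\le\frac32$ and $\int|g|\,d\lambda\le\frac1{16}$. Let $0<a<a_*$ and $0<b<b_*$.*

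1. *If $\|g\|_\infty\le1$, then $\mathcal W_2(\nu,\lambda)\le C\|g\|_\infty^a$.*
2. *If $H=\mathrm{KL}(\nu\mid\lambda)\le1$, then $\mathcal W_2(\nu,\lambda)\le CH^{b/2}$.*

*Proof.* **Step 1. Duality.** For bounded Lipschitz $f$, let
$$u_t(x)=\inf_y\Big\{f(y)+\frac{|x-y|^2}{2t}\Big\},\qquad\Theta=\int u_1\,d\nu-\int f\,d\lambda.$$
Kantorovich duality states that $\frac12\mathcal W_2^2(\nu,\lambda)=\sup_f\Theta$. The function $u$ is Lipschitz in $(t,x)$ and solves $\partial_tu=-\frac12|\nabla u|^2$ almost everywhere. Put $\mathcal E_t=\int|\nabla u_t|^2d\lambda$ and
$$I_t=\int(f-u_t)\,d\lambda=\frac12\int_0^t\mathcal E_s\,ds,\qquad J_t=\int(u_t-u_1)\,d\nu\ge0.$$
If $m_t$ is a $\lambda$-median of $u_t$, then
$$\Theta+I_t+J_t=\int(u_t-m_t)\,g\,d\lambda.\tag{14}$$

**Step 2. Truncation.** Fix $t\in[\frac14,\frac12]$, and consider
$$S_-=\{u_t\le m_t,\ f-u_t\le4I_t\},\qquad S_+=\{u_t\ge m_t,\ u_t-u_1\le8J_t\}.$$
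Both sets have $\lambda$-measure at least $1/4$, by Markov's inequality and $\int|g|\,d\lambda\le1/16$. The definition of $u_t$ and its semigroup property give, for all $x,y$,
$$u_1(y)-|x-y|^2\le u_t(x)\le f(y)+2|x-y|^2.$$
Take $y\in S_+$ on the left and $y\in S_-$ on the right. This yields
$$|u_t-m_t|\le8(I_t+J_t)+Q,\qquad Q=2\max_\pm\operatorname{dist}(\cdot,S_\pm)^2.$$
Let $\bar u_t=\min\{|u_t-m_t|,Q\}$. Then $|u_t-m_t|\le8(I_t+J_t)+\bar u_t$, so (14) implies
$$\Theta+\tfrac12I_t\le\int|g|\,\bar u_t\,d\lambda.\tag{15}$$

Fix $0<\theta<1/\beta$ and choose $\beta<\gamma<1/\theta$. Apply Lemma D.1 to $\pm2(u_t-m_t)/s$, and Lemma D.2 to $S_\pm$. For $s>0$ we get
$$\lambda(\bar u_t>s)\le C\min\big\{(\mathcal E_t/s^2)^{1/\gamma},\,e^{-cs}\big\}\le C\,\mathcal E_t^\theta\,s^{-2\theta}e^{-c's}.$$
Integration in $s$ gives
$$\int\bar u_t^2\,d\lambda\le C\mathcal E_t^\theta,\qquad\text{and, if }\theta<\tfrac12,\quad\int\bar u_t\,d\lambda\le C\mathcal E_t^\theta.\tag{16}$$

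**Step 3. Averaging in time.** Suppose the right side of (15) is at most $B\mathcal E_t^\vartheta+B'$, where $0<\vartheta<1/2$. Integrating (15) over $[\frac14,\frac12]$ gives
$$\frac\Theta4\le\frac{B'}4+\int_{1/4}^{1/2}\Big(B\mathcal E_t^\vartheta-\tfrac14\big(\tfrac12-t\big)\mathcal E_t\Big)dt.$$
By Young's inequality, the integrand is at most $CB^{1/(1-\vartheta)}(\frac12-t)^{-\vartheta/(1-\vartheta)}$. This is integrable because $\vartheta<1/2$. Hence
$$\mathcal W_2^2(\nu,\lambda)\le C\big(B^{1/(1-\vartheta)}+B'\big).\tag{17}$$

**Step 4. The two bounds.** For part 1, take $\theta<\min\{1/2,1/\beta\}$. By (16), we can use $B=C\|g\|_\infty$, $B'=0$ and $\vartheta=\theta$. Then
$$\mathcal W_2(\nu,\lambda)\le C\|g\|_\infty^{1/(2-2\theta)}.$$
The exponent tends to $a_*$ as $\theta\uparrow\min\{1/2,1/\beta\}$.

For part 2, assume $H>0$. The function $(1+g)\log(1+g)-g$ has integral $H$. It dominates $cg^2$ on $\{g\le1\}$ and $cg(1+\log g)$ on $\{g>1\}$. By Cauchy–Schwarz and (16),
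$$\int_{g\le1}|g|\,\bar u_t\,d\lambda\le C\sqrt H\,\mathcal E_t^{\theta/2}.$$
On $\{g>1\}$, Young's inequality gives $cg\bar u_t\le g\log(g/H)+He^{c\bar u_t}$. With Lemma D.2, this yields
$$\int_{g>1}g\,\bar u_t\,d\lambda\le CH\log(e/H).$$
Apply (17) with $\vartheta=\theta/2$. Since $\theta<1$,
$$\mathcal W_2^2(\nu,\lambda)\le CH^{1/(2-\theta)}+CH\log(e/H)\le CH^{1/(2-\theta)}.$$
The exponent $1/(2-\theta)$ tends to $b_*$ as $\theta\uparrow1/\beta$. ∎
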